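\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\rr{\mathbb R}
\def\rd{\rr^d}
\def\nn{\mathbb N}
\def\xin{X^{\mathrm{in}}}
\def\reach{\mathcal O}
\def\klcls{\mathcal{KL}}
\def\klgen{\mathcal{KL}_{\rm gen}}
\def\fin{\operatorname{Fin}(\xin)}
\def\nuopt{\nu_{\rm opt}}
\def\Rs{\mathrm R^s_\nu}
\def\Ks{\mathbf K^s_\nu}
\def\Fnu{\mathfrak F_\nu}

\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{A Short Proof of the $\klcls$ and Lyapunov Equivalences for Discrete-time Peak Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of an equivalence theorem of Adj\'e on the peaks of a discrete-time dynamical system. Let $\nu_k$ be the supremum of an objective function over the states reachable at time $k$, and assume that each $\nu_k$ is finite. The theorem characterizes the existence of a term of this sequence strictly above its limit superior by three kinds of certificates: deformed geometric sequences, generalized $\klcls$ bounds and compatible Opt-Lyapunov functions. We show that each certificate gives, and can be built from, an upper bound on the sequence that takes only two values. No Sontag-type lemma, operator ratio or certificate of compatibility is needed. Our Opt-Lyapunov function is an exponential of the last time at which an orbit visits a reachable state where the objective exceeds a threshold. It is finite everywhere, and its rate can be any number in $(0,1)$.
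\end{abstract}

\section{Introduction}

In this paper, we consider the maximization of a function $\varphi$ over all the states that a system $x_{k+1}=T(x_k)$ can reach from a set $\xin$ of initial conditions. This is known as a \emph{peak computation problem}. At a fixed time $k$, it is an ordinary optimization problem, whose value $\nu_k$ we assume to be finite. The remaining question is how to certify that only finitely many times need to be examined.

Upper bounds on peak values were obtained by convex optimization in~\cite{APS18} for linear discrete-time systems and in~\cite{MHS21} for polynomial systems in continuous time. Adj\'e~\cite{Adj25a} bounds the time of the peak instead, using inequalities $\nu_k\leq h(\beta^k)$ with $h$ continuous and strictly increasing and $\beta\in(0,1)$. In~\cite{Adj25b}, such pairs $(h,\beta)$ are derived from classical $\klcls$ and Lyapunov functions. Since peaks also occur in unstable systems, both classes are enlarged in~\cite{Adj24}, to $\klgen$ functions and Opt-Lyapunov functions. The main result there~\cite[Th.~7]{Adj24} is that a useful pair $(h,\beta)$, a useful $\klgen$ bound and a compatible Opt-Lyapunov function each exist exactly when some $\nu_n$ exceeds $\limsup_k\nu_k$.

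The proof in~\cite{Adj24}, the only one we know, connects every notion to the pairs $(h,\beta)$, whose existence it takes from~\cite{Adj25a}. On the $\klcls$ side, it regularizes an arbitrary monotone function in order to extend a lemma of Sontag~\cite[Prop.~7]{Son98}. On the Lyapunov side, it develops operator ratios and certificates of compatibility, and proves that these certificates characterize compatibility. These tools follow the decay of the sequence at all times. The theorem, however, depends on one threshold and on one time after which the sequence stays below that threshold. We keep only this information, together with a bound on the earlier terms, and call it a \emph{step bound}.

This leads to two contributions.
\begin{itemize}
\item We prove all of~\cite[Th.~7]{Adj24} from the definitions (Theorem~\ref{th:summary}). Each passage from one certificate to another is an explicit formula.
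\item We show that the value $+\infty$, which is allowed for Opt-Lyapunov functions and which the construction of~\cite{Adj24} can produce, is never needed for the equivalence.
\end{itemize}

Several ingredients come from earlier work. Proposition~\ref{prop:step} rephrases elementary facts from~\cite[Prop.~1]{Adj25a}. An affine function $h$ that is tight at the last maximizer appears in~\cite[Th.~1]{Adj25a}; we observe that an affine function serves for every step bound, and so replaces the Sontag-type lemma. The second statement of Theorem~\ref{th:kl} is a variant of a construction in~\cite[Th.~2]{Adj24}. Our Lyapunov function is what Yoshizawa's weighted supremum along orbits~\cite{Yos66}, already used in~\cite{Adj24}, becomes when it is applied to an indicator function. Exponentials of first hitting times play a related role in reach-avoid verification~\cite{XZF22}.

Section~\ref{sec:statement} sets up the problem and introduces step bounds, and Section~\ref{sec:example} gives an example. Sections~\ref{sec:kl} and~\ref{sec:lyap} treat $\klgen$ bounds and Opt-Lyapunov functions. Section~\ref{sec:summary} assembles the main theorem. The Appendix, on which nothing else depends, recovers the intermediate results of~\cite{Adj24} on certificates of compatibility and its Sontag-type lemma.

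\medskip
\noindent{\bf Notations}: We write $\nn=\{0,1,2,\ldots\}$ and $\rr_+=[0,+\infty)$. The $k$-th iterate of $T$ is $T^k$, with $T^0$ the identity. For a function $f$ on $\rd$, we put $\overline f:=\sup_{x\in\xin}f(x)$.

\section{Problem Statement}
\label{sec:statement}

\subsection{The discrete-time peak computation problem}

We fix a nonempty set $\xin\subseteq\rd$ and arbitrary maps $T:\rd\to\rd$ and $\varphi:\rd\to\rr$. The reachable set, the value at time $k$ and the peak value are
\[
\reach:=\bigcup_{k\in\nn}T^k(\xin),\qquad \nu_k:=\sup_{x\in\xin}\varphi(T^k(x)),\qquad \nuopt:=\sup_{k\in\nn}\nu_k .
\]
The following assumption, also made in~\cite{Adj24}, holds throughout.

\begin{assumption}
\label{as:finite}
Every $\nu_k$ is finite.
\end{assumption}

As in~\cite{Adj24}, we set
\[
\Rs:=\Big\{n\in\nn:\nu_n>\limsup_{k\to+\infty}\nu_k\Big\},\qquad
\Ks:=\inf\Big\{k\in\nn:\max_{j\leq k}\nu_j>\sup_{j>k}\nu_j\Big\}.
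\]
Let $\Gamma(\nu)$ be the set of pairs $(h,\beta)$ such that $h$ is a real function, continuous and strictly increasing on $[0,1]$, $\beta\in(0,1)$, and $\nu_k\leq h(\beta^k)$ for all $k\in\nn$. Such a pair is \emph{useful} if $\nu_n>h(0)$ for some $n$. For these indices $n$, and only for them, one defines
\[
\Fnu(n,h,\beta):=\frac{\ln h^{-1}(\nu_n)}{\ln\beta},
\]
where $h^{-1}$ is the inverse of the restriction of $h$ to $[0,1]$.

\subsection{Step bounds}

\begin{defi}[Step bounds]
A \emph{step bound} is a triple $(B,c,N)\in\rr\times\rr\times\nn$ such that $c<B$ and
\[
\nu_k\leq B\ \text{ for all } k\leq N,\qquad \nu_k\leq c\ \text{ for all } k>N.
\]
It is \emph{useful} if $\nu_n>c$ for some $n\in\nn$.
\end{defi}

A step bound gives $\limsup_k\nu_k\leq c$. Hence
\begin{equation}
\label{eq:inR}
\nu_n>c\implies n\in\Rs .
\end{equation}

\begin{proposition}
\label{prop:step}
A useful step bound exists if and only if $\Rs\neq\emptyset$. In that case, $K:=\Ks$ is finite, $\nu_K=\nuopt$, and $(\nu_K,\sup_{k>K}\nu_k,K)$ is a useful step bound.
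\end{proposition}

\begin{proof}
One direction is~\eqref{eq:inR}. For the other, take $n\in\Rs$ and a real $a$ with $\limsup_k\nu_k<a<\nu_n$. The set $\{k:\nu_k>a\}$ is finite and nonempty, so $\nu$ has a last maximizer $K$, and $\nu_K>a$. All later terms are strictly smaller than $\nu_K$, and only finitely many of them exceed $a$. Thus $\sup_{k>K}\nu_k<\nu_K$, and the triple is a useful step bound. The index $K$ satisfies the inequality defining $\Ks$. No $k<K$ does, because then $\sup_{j>k}\nu_j=\nuopt$. Hence $K=\Ks$.
\end{proof}

\section{A running example from a Leslie model}
\label{sec:example}

We illustrate the constructions on the unstable population model of~\cite[Sec.~3]{Adj24}:
\[
T(x_1,x_2)=(x_1+4x_2,\ x_1/2),\qquad \xin=[10,40]\times[5,50],\qquad \varphi(x)=x_1/x_2,
\]
with $\varphi(x)=0$ when $x_2=0$. Reachable states have positive coordinates and satisfy $\varphi(T(x))=2+8/\varphi(x)$. The range of $\varphi$ is $[1/5,8]$ at time $0$ and $[3,42]$ at time $1$. Since $r\mapsto 2+8/r$ maps $[2,+\infty)$ into $[2,6]$, the triple $(42,6,1)$ is a useful step bound.

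\section{Extended $\klcls$ Bounds from Step Bounds}
\label{sec:kl}

\begin{defi}[$\klgen$-$\fin$ upper bounds, after~\cite{Adj24}]
The class $\klgen$ consists of the functions $\gamma:\rr\times\rr_+\to\rr$ that are nondecreasing in the first variable and nonincreasing in the second. The class $\fin$ consists of the functions $\theta:\rd\to\rr\cup\{+\infty\}$ with $\overline\theta<+\infty$. A pair $(\gamma,\theta)\in\klgen\times\fin$ is a \emph{$\klgen$-$\fin$ upper bound} if
\[
\varphi(T^k(x))\leq\gamma(\theta(x),k)\quad\text{for all }x\in\xin\text{ and }k\in\nn .
\]
It is \emph{useful} if $\inf_{t\geq0}\gamma(\overline\theta,t)<\nu_n$ for some $n\in\nn$.
\end{defi}

\begin{theorem}[Step bounds, $\Gamma(\nu)$ and $\klgen$]
\label{th:kl}
Let $\beta\in(0,1)$.
\begin{enumerate}
\item If $(B,c,N)$ is a step bound, then $(h,\beta)\in\Gamma(\nu)$ for
\begin{equation}
\label{eq:affine}
h(r):=c+(B-c)\beta^{-N}r .
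\end{equation}
\item If $(h,\beta)\in\Gamma(\nu)$, then $\gamma(s,t):=s+h(\beta^t)$ and $\theta:=0$ form a $\klgen$-$\fin$ upper bound.
\item If $(\gamma,\theta)$ is a $\klgen$-$\fin$ upper bound, then $(\gamma(\overline\theta,0)+1,\ \gamma(\overline\theta,N),\ N)$ is a step bound for every $N\in\nn$.
\end{enumerate}
Each construction preserves usefulness, provided that $N$ is large enough in the third.
\end{theorem}

\begin{proof}
{\itshape 1}. The slope of $h$ is positive, $h(\beta^k)\geq B$ for $k\leq N$, and $h(\beta^k)>c$ for all $k$. Usefulness is preserved because $h(0)=c$.

{\itshape 2}. The function $\gamma$ has the required monotonicity, and $\varphi(T^k(x))\leq\nu_k\leq\gamma(0,k)$ for $x\in\xin$. Usefulness is preserved because $\inf_{t\geq 0}\gamma(0,t)=h(0)$, by continuity of $h$.

{\itshape 3}. Monotonicity in the first variable gives $\nu_k\leq\gamma(\overline\theta,k)$. The right-hand side is nonincreasing in $k$, so the triple is a step bound. If $\inf_{t\geq0}\gamma(\overline\theta,t)<\nu_n$, then $\gamma(\overline\theta,N)<\nu_n$ for all large $N$.
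\end{proof}

Theorem~\ref{th:kl} also gives the parts of~\cite[Th.~2 and~3]{Adj24} that do not involve usefulness.

\begin{corollary}
We have $\nuopt<+\infty$ if and only if $\Gamma(\nu)\neq\emptyset$, and if and only if a $\klgen$-$\fin$ upper bound exists. In that case, every $\beta\in(0,1)$, and in particular $e^{-1}$, occurs in a pair of $\Gamma(\nu)$.
\end{corollary}

\begin{proof}
A step bound forces $\nuopt\leq B$. If $\nuopt<+\infty$, then $(\nuopt+1,\nuopt,0)$ is a step bound. Now apply Theorem~\ref{th:kl}.
\end{proof}

\begin{example}[A useful pair for the Leslie model]
The step bound $(42,6,1)$ and $\beta=1/2$ give $h(r)=6+72r$. Then $\Fnu(1,h,1/2)=1$, which is the time of the peak.
\end{example}

\section{Lyapunov type Functions from Step Bounds}
\label{sec:lyap}

\subsection{Definitions}

\begin{defi}[Opt-Lyapunov functions, after~\cite{Adj24}]
A function $V:\rd\to[0,+\infty]$ is an \emph{Opt-Lyapunov function} if $\overline V\in(0,1]$ and $V\circ T\leq\lambda V$ on $\rd$ for some $\lambda\in(0,1)$. We call $\lambda$ a \emph{rate} of $V$.
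\end{defi}

By induction, such a function satisfies
\begin{equation}
\label{eq:decay}
V(T^k(x))\leq\lambda^k\quad\text{for all }x\in\xin\text{ and }k\in\nn .
\end{equation}
In particular, it is finite on $\reach$.

\begin{defi}[$(\xin,T,\varphi)$-compatibility, after~\cite{Adj24}]
A function $g:\rd\to[0,+\infty]$ that is finite on $\reach$ is \emph{compatible} if there are $n\in\Rs$, $\eta>0$ and $\varepsilon>0$ such that, for all $y\in\reach$,
\begin{equation}
\label{eq:compat}
\varphi(y)>\nu_n-\eta\implies g(y)>\varepsilon .
\end{equation}
\end{defi}

\subsection{Direct and converse theorems}

\begin{theorem}[Direct Theorem]
\label{th:direct}
Let $V$ be an Opt-Lyapunov function with rate $\lambda$ that is compatible, with constants $n,\eta,\varepsilon$. Choose $N\in\nn$ with $\lambda^{N+1}\leq\varepsilon$ and a real $B\geq\max_{k\leq N}\nu_k$. Then $(B,\nu_n-\eta,N)$ is a useful step bound.
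\end{theorem}

\begin{proof}
Let $k>N$ and $x\in\xin$. By~\eqref{eq:decay}, $V(T^k(x))\leq\varepsilon$, so~\eqref{eq:compat} forces $\varphi(T^k(x))\leq\nu_n-\eta$. Thus $\nu_k\leq\nu_n-\eta$ for all $k>N$. In particular $n\leq N$, and so $\nu_n-\eta<\nu_n\leq B$.
\end{proof}

\begin{theorem}[Converse Theorem]
\label{th:converse}
Let $(B,c,N)$ be a useful step bound, let $\beta\in(0,1)$, and put $A:=\{y\in\reach:\varphi(y)>c\}$. For $y\in\rd$, define
\[
V(y):=\begin{cases}
\beta^{N-\tau(y)} & \text{if the orbit of $y$ meets $A$, where }\tau(y):=\max\{j\in\nn:T^j(y)\in A\},\\
0 & \text{otherwise.}
\end{cases}
\]
Then $V:\rd\to\rr_+$ is well defined, and it is a compatible Opt-Lyapunov function with rate $\beta$.
\end{theorem}

\begin{proof}
If $y=T^i(x)$ with $x\in\xin$, then $\varphi(T^j(y))\leq\nu_{i+j}\leq c$ for all $j>N$. So an orbit that starts in $\reach$ does not visit $A$ after time $N$, and $V\leq1$ on $\reach$. Since $A\subseteq\reach$, any orbit that meets $A$ makes its last visit at most $N$ steps after its first. Hence $V$ is well defined and finite on $\rd$.

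If the orbit of $T(y)$ meets $A$, then $\tau(y)=\tau(T(y))+1$, so $V(T(y))=\beta V(y)$. Otherwise $V(T(y))=0$. Thus $V\circ T\leq\beta V$.

Take $n$ with $\nu_n>c$; by~\eqref{eq:inR}, $n\in\Rs$. Some $x\in\xin$ has $T^n(x)\in A$, so $\overline V\in(0,1]$. Finally, $V\geq\beta^N$ on $A$, which gives~\eqref{eq:compat} with $\eta=\nu_n-c$ and $\varepsilon=\beta^{N+1}$.
\end{proof}

\begin{example}[An Opt-Lyapunov function for the Leslie model]
Take the step bound $(42,6,1)$ and $\beta=1/2$. On $\reach$, the function $V$ equals $1$ where $\varphi<2$, equals $1/2$ where $\varphi>6$, and vanishes where $2\leq\varphi\leq6$.
\end{example}

\section{A Technical Summary}
\label{sec:summary}

The five statements below are those of~\cite[Th.~7]{Adj24}.

\begin{theorem}[Summary]
\label{th:summary}
Under Assumption~\ref{as:finite}, each of the following statements implies all the others.
\begin{enumerate}
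\item $\Rs\neq\emptyset$.
\item $\Gamma(\nu)$ contains a useful pair.
\item For some $(h,\beta)\in\Gamma(\nu)$, the number $\Fnu(\Ks,h,\beta)$ is well defined and finite, and
\[
\nuopt=\max\{\nu_k:k\in\nn,\ k\leq\Fnu(\Ks,h,\beta)\}.
\]
\item A useful $\klgen$-$\fin$ upper bound exists.
\item A compatible Opt-Lyapunov function exists.
\end{enumerate}
When they hold, any $\beta\in(0,1)$ can be prescribed. The function $h$ in statements 2 and 3 can then be chosen affine, with $\Fnu(\Ks,h,\beta)=\Ks$, and the function in statement 5 can be chosen finite on $\rd$, with rate $\beta$.
\end{theorem}

\begin{proof}
The existence of a useful step bound is equivalent to statement 1 by Proposition~\ref{prop:step}, to each of statements 2 and 4 by Theorem~\ref{th:kl}, and to statement 5 by Theorems~\ref{th:direct} and~\ref{th:converse}. Statement 3 implies statement 2, because $\Fnu(n,h,\beta)$ is defined only when $\nu_n>h(0)$.

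Now assume statement 1, let $\beta\in(0,1)$ and write $K=\Ks$. Applying~\eqref{eq:affine} to the step bound of Proposition~\ref{prop:step} gives a useful pair $(h,\beta)$ with $h$ affine and $h(\beta^K)=\nu_K=\nuopt$. Hence $\Fnu(K,h,\beta)=K$, which proves statement 3. Theorem~\ref{th:converse} provides the finite function with rate $\beta$.
\end{proof}

\begin{thebibliography}{XZF+22}

\bibitem[Adj24]{Adj24}
A.~Adj\'e.
Extensions of $\mathcal{KL}$ and Lyapunov functions for discrete-time dynamical system peak analysis.
arXiv:2410.04896, 2024. Numbering refers to the revised version with this title.

\bibitem[Adj25a]{Adj25a}
A.~Adj\'e.
On the maximization of real sequences.
arXiv:2506.18409, 2025.

\bibitem[Adj25b]{Adj25b}
A.~Adj\'e.
$\mathcal{KL}$ and Lyapunov approaches for discrete-time peak computation problems.
arXiv:2509.24689, 2025.

\bibitem[APS18]{APS18}
U.~M. Ahiyevich, S.~E. Parsegov, and P.~S. Shcherbakov.
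Upper bounds on peaks in discrete-time linear systems.
\emph{Automation and Remote Control}, 79(11):1976--1988, 2018.

\bibitem[MHS21]{MHS21}
J.~Miller, D.~Henrion, and M.~Sznaier.
Peak estimation recovery and safety analysis.
\emph{IEEE Control Systems Letters}, 5(6), 2021.

\bibitem[Son98]{Son98}
E.~D. Sontag.
Comments on integral variants of ISS.
\emph{Systems \& Control Letters}, 34:93--100, 1998.

\bibitem[XZF+22]{XZF22}
B.~Xue, N.~Zhan, M.~Fr\"anzle, J.~Wang, and W.~Liu.
Reach-avoid verification based on convex optimization.
arXiv:2208.08105, 2022.

\bibitem[Yos66]{Yos66}
T.~Yoshizawa.
\emph{Stability Theory by Liapunov's Second Method}.
Mathematical Society of Japan, 1966.

\end{thebibliography}

\appendix
\section{Intermediate results that the proof avoids}

The proof of Theorem~\ref{th:summary} is complete without the results below. We include them for readers who want the particular objects used in~\cite{Adj24}.

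\subsection{On certificates of compatibility}

Let $g:\rd\to[0,+\infty]$ be finite on $\reach$. Let $\alpha$ be a real function that is continuous and strictly increasing on an interval $J$, where $J$ contains the closure of $\varphi(\reach)$ and $\alpha(J)\supseteq[0,1]$. Then $\alpha$ is a \emph{certificate of compatibility} for $g$ if $\alpha\circ\varphi\leq g$ on $\reach$ and $\alpha(\nu_n)>0$ for some $n\in\Rs$. We write $\alpha^{-1}$ for the inverse of its restriction to $J$.

The next three statements are Theorems 4, 5 and 6 of~\cite{Adj24}. The arguments are essentially Adj\'e's, in condensed form.

\begin{proposition}
Let $g$ be as above.
\begin{enumerate}
\item The function $g$ is compatible if and only if it has a certificate of compatibility.
\item Let $\alpha$ be a certificate of compatibility for an Opt-Lyapunov function $V$. Suppose that $\rho:=\sup\{V(T(y))/V(y):0<V(y)<+\infty\}$ is positive. Then $(r\mapsto\alpha^{-1}(r\overline V),\rho)$ is a useful pair of $\Gamma(\nu)$.
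\item Let $(h,\beta)\in\Gamma(\nu)$ be useful and put $w:=h^{-1}(\min\{h(1),\max\{\varphi,h(0)\}\})$. Then $W:=\sup_{j\in\nn}\beta^{-j}\,w\circ T^j$ is an Opt-Lyapunov function. A certificate of compatibility for $W$ is given by $\hat h(s):=s-h(0)$ for $s\leq h(0)$ and $\hat h(s):=h^{-1}(s)$ for $h(0)<s\leq h(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\itshape 1}. Suppose that $g$ is compatible. By Proposition~\ref{prop:step}, there is a real $B\geq\nuopt$. Put $c=\nu_n-\eta$, $J=\rr$ and $\alpha(s)=\varepsilon(s-c)/(B-c)$, so that $\alpha(\nu_n)>0$. On $\reach$, we have $\alpha\circ\varphi\leq0\leq g$ where $\varphi\leq c$, and $\alpha\circ\varphi\leq\varepsilon<g$ elsewhere.

Conversely, given a certificate $\alpha$, put $\varepsilon=\alpha(\nu_n)/2$. By continuity and monotonicity, there is $\eta>0$ such that $\alpha(s)>\varepsilon$ for all $s\in J$ with $s>\nu_n-\eta$. This gives~\eqref{eq:compat}.

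{\itshape 2}. If $\lambda$ is a rate of $V$, then $\rho\leq\lambda<1$, and $V\circ T$ vanishes wherever $V$ does. Hence $V\circ T\leq\rho V$ on $\reach$, and $\alpha(\varphi(T^k(x)))\leq\rho^k\overline V$ for all $x\in\xin$ and $k\in\nn$. Apply $\alpha^{-1}$ to this inequality and to $\alpha(\nu_n)>0$.

{\itshape 3}. Shifting the index gives $W\circ T\leq\beta W$. For $x\in\xin$ we have $w(T^j(x))\leq\beta^j$, so $\overline W\leq1$. Take $n$ with $\nu_n>h(0)$. Then $w(T^n(x))>0$ for some $x\in\xin$, so $\overline W>0$. Moreover $\hat h(\nu_n)>0$, and $n\in\Rs$ because $\limsup_k\nu_k\leq h(0)$. Finally, $\hat h$ is an increasing homeomorphism from $J=(-\infty,h(1)]\supseteq\varphi(\reach)$ onto $(-\infty,1]$, and $\hat h\circ\varphi\leq w\leq W$ on $\reach$.
\end{proof}

\subsection{On the extension of Sontag's lemma}

With $f=\gamma(s,\cdot)$, the next statement is~\cite[Lemma~2]{Adj24}. It follows from the standard device of smoothing a monotone function by averaging.

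\begin{proposition}
Let $f:\rr_+\to\rr$ be nonincreasing and let $m\geq\inf f$ be real. There is a function $h$, continuous and strictly increasing on $[0,1]$, such that $h(0)=m$ and $f(t)\leq h(e^{-t})$ for all $t\geq0$.
\end{proposition}

\begin{proof}
Put $u(0)=m$ and $u(r)=\max\{m,f(\max\{0,-\ln r\})\}$ for $r>0$. Then $u$ is nondecreasing on $\rr_+$ and continuous at $0$, and $f(t)\leq u(e^{-t})$. The function
\[
h(r):=r+\int_1^2u(rs)\,ds
\]
is strictly increasing, with $h(0)=m$. For $r>0$ it equals $r+r^{-1}\int_r^{2r}u(s)\,ds$, so it is continuous there. The inequalities $u(r)\leq h(r)\leq r+u(2r)$ give both continuity at $0$ and the required bound.
\end{proof}

\end{document}
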